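\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ts}{\mathcal{T}_{\mathrm{sum}}}
\newcommand{\To}{\mathcal{T}_{\mathrm{or}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eqdef}{\overset{\mathrm{def}}{=}}
\DeclareMathOperator{\polylog}{polylog}

\title{Top-$k$ data selection over noisy networks:\\ the trade-off between time and memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ agents that must identify the holders of the $k$ largest data points while communicating over Gaussian links and keeping $M$ bits of memory each. For every connected network, data of polynomial resolution, and every $M$ of at least logarithmic size, we determine the optimal number of rounds up to polylogarithmic factors, both for fixed quantiles such as the median and for small $k$. The answers are two graph parameters that measure how much noise the agents of a vertex separator have to filter. Under noise alone, or limited memory alone, the optimal time is essentially the diameter. Under both it can be exponentially larger. The median takes about $n/M$ rounds on a star, but only $\polylog n$ rounds once the leaves are joined in a ring. On some networks the median is polynomially harder than the maximum.
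\end{abstract}

\section{Introduction}

Sensor scheduling, client selection in federated learning, and distributed queries all require a group of agents to find out which $k$ of them hold the largest values. In a wireless network the links are noisy and the agents are small. \citet{ZV22} addressed both constraints. They cast the task as quantile inference and gave a subgradient method, with an almost sure convergence guarantee, in which each agent stores one number and broadcasts one number per round. They asked for its rate of convergence and for faster algorithms.

Behind these questions lies a more basic one: on a given noisy network, how fast can \emph{any} algorithm with so little memory be? We answer it for every network, for central quantiles and for small $k$. The answer is not determined by the diameter or by the degrees. An agent hears all of its neighbors in every round, but it can only average out the noise of a few of them at a time. Its neighbors can help by transmitting the same value together, provided that they can first share that value quickly. We show that these two effects account for the running time of the best protocol, up to polylogarithmic factors.

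Selection over noiseless links has been studied extensively. \citet{KLW07} gave tight bounds for comparison-based algorithms in terms of the diameter, \citet{HMS18} gave optimal gossip algorithms, and \citet{ZV24} bounded the iteration complexity of a smoothed quantile method. \citet{EG26} treat noiseless aggregation with small memory. Noise can be removed at a logarithmic cost in time by repetition or by interactive coding \citep{RS94}, but decoding every link takes memory that grows with the degree. The lower bounds for noisy networks of \citet{ASD10} and \citet{XR17} do not restrict memory, and so cannot detect this cost.

The work closest to our lower bounds is that of \citet{Sh14}, who showed that a single observer with $M$ bits needs on the order of $d/M$ samples to find one biased coordinate among $d$; see also \citet{BGMNW16}. That setting corresponds to a star with passive leaves. In a network, the sources receive feedback, cooperate, and choose among many observers, and a matching bound has to capture the exact exponential gain from cooperation. We handle this by reading a solution of a load balancing problem off the information flow of an arbitrary protocol. Our algorithm borrows the use of small cooperating groups from \citet{Ga88}. Optimality on each individual, known graph is meant in the sense of \citet{HWZ21}.

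\section{Problem setup}

Let $\G=([n],\mathcal{E})$ be a connected undirected graph with $n\ge2$ agents and diameter $D$, and let $\mathcal{N}_i$ be the set of neighbors of agent $i$. Agent $i$ has read-only access to a number $z_i\in[0,1)$. Fix $1\le k\le n-1$ and $\Delta,\delta\in(0,1/3]$. A dataset is \emph{admissible} if its $k$-th and $(k+1)$-th largest entries differ by at least $\Delta$.

In a \emph{protocol with memory $M$}, agent $i$ keeps a state $w_i(t)\in\{0,1\}^M$, initially zero. In round $t=0,\dots,T-1$ it broadcasts a message $m_i(t)\in[-1,1]$, which is a function of $z_i$ and $w_i(t)$, and it receives
\begin{equation}
y_{ji}(t)=m_j(t)+v_{ji}(t),\qquad j\in\mathcal{N}_i .
\end{equation}
It then computes $w_i(t+1)$ from $z_i$, $w_i(t)$, all the signals just received, and fresh private randomness. At time $T$ it declares, from $z_i$ and $w_i(T)$, whether it holds one of the $k$ largest data points. The rules are arbitrary measurable maps. They may depend on $i$, $t$, the graph and all the parameters. Some bound on the amplitude is needed, since otherwise the noise could be scaled away.

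\begin{assumption}\label{as:noise}
The variables $v_{ji}(t)$ are independent and Gaussian, with mean zero and variance $\sigma^2>0$.
\end{assumption}

The method of \citet{ZV22}, with its register rounded to $M$ bits and its messages clipped, is such a protocol. Let $T_k$ be the least $T$ for which some protocol with memory $M$ makes all declarations correct with probability at least $1-\delta$ on every admissible dataset. We write
\begin{equation}
\bar k\eqdef\min\{k,n-k\},\qquad \ell\eqdef\Big\lceil\log_2\frac{n}{\Delta\delta}\Big\rceil .
\end{equation}
A memory of $O(\ell)$ bits amounts to one number of the precision that the problem calls for.

Let $\Phi$ be the standard normal distribution function. Suppose that $r\ge1$ neighbors of an agent send the same symbol $\pm1$, and that the agent adds up the $r$ signals. The sign of the total is wrong with probability
\begin{equation}\label{eq:eps}
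\Phi(-\sqrt r/\sigma)\le\varepsilon^r,\qquad\text{where}\quad \varepsilon\eqdef e^{-1/(2\sigma^2)} .
\end{equation}
The agent may instead raise an alarm when the total exceeds a threshold. If the alarm has probability $\alpha$ under the symbol $-1$, then under $+1$ it has probability
\begin{equation}\label{eq:roc}
\beta_r(\alpha)\eqdef\Phi\big(\Phi^{-1}(\alpha)+2\sqrt r/\sigma\big).
\end{equation}
The function $\beta_r$ is increasing and concave on $[0,1]$, with $\beta_r(0)=0$ and $\beta_r(\alpha)\ge\alpha$. We set $\beta_0\equiv0$.

Mutual information is measured in nats. We write $\TV$ for total variation distance, and $H^2(p,q)=\sum_w(\sqrt{p(w)}-\sqrt{q(w)})^2$.

\section{Distributed algorithm and main result}

The bottlenecks of a network are described by the following notion.

\begin{definition}
Let $h\ge D$ be an integer. An \emph{$h$-separation} is a pair of disjoint sets $X,U\subset[n]$, called \emph{hubs} and \emph{terminals}, such that $|U|\ge2$ and the balls
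\[
B_u\eqdef\{i\notin X:\ \mathrm{dist}_{\G-X}(u,i)\le h\},\qquad u\in U,
\]
are pairwise disjoint. For $u\in U$ and $x\in X$, let $r(u,x)\eqdef|\mathcal{N}_x\cap B_u|$.
\end{definition}

Every ball is adjacent to a hub, because a shortest path in $\G$ from its center to another terminal has length at most $h$ and must therefore meet $X$.

We attach two costs to a separation. First, assign each terminal to an adjacent hub so as to balance the expected numbers of decoding errors per round, as bounded in \eqref{eq:eps}:
\begin{equation}
\lambda(X,U)\eqdef\min_{\phi}\ \max_{x\in X}\sum_{u:\,\phi(u)=x}\varepsilon^{r(u,x)} ,
\end{equation}
where $\phi:U\to X$ satisfies $r(u,\phi(u))\ge1$ for all $u$. Second, allow each hub $M$ false alarms per round on average, and ask how long the least visible terminal takes to trigger an alarm:
\begin{equation}\label{eq:gamma}
\gamma(X,U)\eqdef\min_{\alpha}\ \max_{u\in U}\Big(\sum_{x\in X}\beta_{r(u,x)}\big(\alpha(u,x)\big)\Big)^{-1},
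\end{equation}
where $\alpha:U\times X\to[0,1]$ satisfies $\sum_u\alpha(u,x)\le M$ for all $x$. Both costs are at most $n$.

Let $\Lambda_h$ and $\Gamma_h$ be the largest values of $\lambda$ and $\gamma$ over all $h$-separations, or zero if there is none. The quantity $\Lambda_h$ is a noise-weighted, distance-limited relative of the inverse toughness of \citet{Ch73}. The two parameters that govern selection are
\begin{equation}
\Ts\eqdef\min_{h\ge D}\Big(h+\frac{\Lambda_h}{M}\Big)\qquad\text{and}\qquad \To\eqdef\min_{h\ge D}\big(h+\Gamma_h\big).
\end{equation}

The algorithm rests on a routine that computes either the sum or the logical OR of values held by the agents. Fix the $h$ that attains $\Ts$ or $\To$, respectively. The routine maintains a set $A$ of \emph{holders}, initially $[n]$, whose values aggregate to the answer. While $|A|\ge2$, Lemma~\ref{lm:frame} guarantees that one of the following steps is available.

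\begin{enumerate}
\item \textbf{Pairing step.} There are at least $|A|/48$ vertex-disjoint paths of length at most $12h$, each joining two holders. One end of each path passes its value to the other end and leaves $A$.

\item \textbf{Absorption step.} There is an $h$-separation $(X,A\setminus X)$ with $|X|\le|A|/4$. Each terminal copies its value to its whole ball. The agents of each ball transmit that value in unison, and the hubs collect it. Then $X$ replaces $A$. Hubs that were not holders start from the value zero.
\end{enumerate}

The last holder floods the answer through the network. The sequence of steps does not depend on the data and is fixed in advance. Selection then uses either $O(\ell)$ sums, to locate the sample quantile by bisection, or $O(\bar k\ell)$ ORs, to remove extreme values one at a time.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:noise}, there are an absolute constant $c>0$ and a constant $C$ depending only on $\sigma$ such that the following holds for every connected graph and every $k$. If $M\ge C\ell$, then
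\begin{equation}\label{eq:upper}
T_k\ \le\ C\ell^5\min\big\{\Ts,\ \bar k\,\To\big\}.
\end{equation}
Conversely, for every $M\ge1$,
\begin{equation}\label{eq:lower}
T_k\ \ge\ c\max\Big\{\frac{\bar k}{n}\cdot\frac{\Ts}{\ln^{3/2}n},\ \To\Big\}.
\end{equation}
In particular, let $\sigma$ be fixed, $\Delta,\delta\ge n^{-O(1)}$ and $M\ge C\ell$. Then, up to factors polylogarithmic in $n$, the optimal time $T_k$ equals $\Ts$ when $\bar k\ge n/\polylog n$, and equals $\To$ when $\bar k\le\polylog n$.
\end{theorem}

For $M\ge n$ we have $\Ts\le D+1$, and for any $M$ we have $\Ts\to D$ as $\sigma\to0$. Thus it takes both constraints to push the time polynomially above the diameter.

\section{Round complexity analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 implements the algorithm and proves \eqref{eq:upper}. Part 2 describes what a hub can observe under an arbitrary protocol. Parts 3 and 4 deduce the two bounds in \eqref{eq:lower}.

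\medskip
\noindent\textbf{Part 1: The upper bound.}
Constants in this part may depend on $\sigma$.

\emph{Reads.} Suppose that agent $x$ has disjoint nonempty sets of neighbors $P_1,\dots,P_j$, and that the agents within each $P_i$ hold a common nonnegative integer of $O(\ell)$ bits. Call these sets a \emph{batch} if $j=1$ or $\sum_i\varepsilon^{|P_i|}\le1/3$. Agent $x$ \emph{reads} the sum of the $j$ integers one binary position at a time. The senders transmit their digit in that position as $\pm1$ for $O(\ell)$ rounds. In each round, $x$ adds the signals within each $P_i$ and counts the positive totals. By \eqref{eq:eps}, this count is the number of digits equal to one with probability at least $\min\{2/3,\Phi(1/\sigma)\}>1/2$.

By Hoeffding's inequality, the right count occurs in a strict majority of the rounds, except with probability $2^{-C_1\ell}$, where $C_1$ is as large a constant as we wish. The algorithm of \citet{BM91} finds the strict majority element of a stream while storing one candidate and one counter. A read therefore uses $O(\ell)$ bits and $O(\ell^2)$ rounds, or $O(\ell)$ rounds if the integers are single bits. For $C$ large, an agent can run
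\[
q\eqdef\lfloor M/(C\ell)\rfloor\ge M/(2C\ell)
\]
reads in parallel and still store their names and its other variables.

A pairing step, the copying of values within the balls, and the final flooding each take $O(h)$ successive reads from single neighbors, along paths or breadth-first search trees. Since the paths, or the balls, are disjoint, each agent relays only one value. It remains to explain how the hubs collect.

\emph{Collecting a sum.} Take an assignment $\phi$ attaining $\lambda(X,U)\le\Lambda_h$. Hub $x$ groups the sets $\mathcal{N}_x\cap B_u$ with $\phi(u)=x$ into batches. A set of weight $\varepsilon^{r(u,x)}>1/6$ forms its own batch. The others are packed greedily, so that all batches but one have total weight in $(1/6,1/3]$. This gives at most $6\Lambda_h+1$ batches. The hub reads them $q$ at a time and adds the results to its value, in $O(\ell^2+\ell^3\Lambda_h/M)$ rounds.

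\emph{Collecting an OR.} Take $\alpha$ attaining \eqref{eq:gamma} and put $\alpha'=q\alpha/(2M)$. Then $\sum_u\alpha'(u,x)\le q/2$ for each hub. By concavity, each terminal satisfies
\begin{equation}\label{eq:visible}
\sum_x\beta_{r(u,x)}\big(\alpha'(u,x)\big)\ge\frac{q}{2M\Gamma_h}\ge\frac1{4C\ell\,\Gamma_h}.
\end{equation}
The balls transmit their bits throughout. In one \emph{trial}, each hub $x$ spends one round testing every adjacent ball $B_u$ with false alarm probability $\alpha'(u,x)$. It stores the names of the alarmed terminals, keeping only the first $q$ if there are more. It then reads their bits and ORs them into its own.

Suppose that terminal $u$ has bit one. It triggers an alarm at $x$ with probability $\beta_{r(u,x)}(\alpha'(u,x))$. Independently, by Markov's inequality, $x$ sees fewer than $q$ false alarms with probability at least $1/2$. If both events occur, $x$ stores a terminal whose bit is one. Different hubs have independent noise, so by \eqref{eq:visible} some hub does so with probability $\Omega(1/(1+\ell\Gamma_h))$. Hence $O(\ell+\ell^2\Gamma_h)$ trials fail with probability at most $2^{-C_1\ell}$. They take $O(\ell^2+\ell^3\Gamma_h)$ rounds.

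\emph{Selection.} Each step multiplies $|A|$ by at most $47/48$, so there are $O(\ell)$ steps. A sum thus takes $O(\ell^4\Ts)$ rounds, and an OR takes $O(\ell^4\To)$ rounds. Let $J=\lceil\log_2(1/\Delta)\rceil$.

With sums, the agents bisect $[0,1)$ for $J$ steps, each time counting the data that are at least the midpoint. They obtain an interval $[\xi,\xi+2^{-J})$ containing the $k$-th largest value. By admissibility, the top $k$ agents are exactly those with $z_i\ge\xi$.

With ORs, give agent $i$ the key $(\lfloor2^Jz_i\rfloor,i)$, ordered lexicographically. The keys are distinct, and the top $k$ keys belong to the top $k$ agents. The largest remaining key is found digit by digit with $O(\ell)$ ORs, and so is the smallest. The agents remove the $k$ largest keys or the $n-k$ smallest, whichever are fewer.

Both versions use $\mathrm{poly}(n,\ell)$ votes and collections. For $C_1$ large, a union bound makes the failure probability at most $\delta$. This proves \eqref{eq:upper}.

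\medskip
\noindent\textbf{Part 2: What a hub observes.}
Fix a correct protocol with $T$ rounds. We only use datasets in which one agent, the \emph{pivot}, holds $1/3$, either $k-1$ or $k$ agents are \emph{high} and hold $2/3$, and all others hold $0$. These datasets are admissible. The pivot's declaration tells which of the two cases holds, with error probability at most $1/3$.

Place the pivot at distance $D$ from an agent $j$, and let $k-1$ of the other agents be high. If $T<D$, the law of the declaration does not depend on whether $j$ is high, which is impossible. Hence $T\ge D$.

Now fix any $T$-separation $(X,U)$, and let the pivot be a hub. Let $U'\subset U$, fix the data outside $U'$, and let $b\in\{0,1\}^{U'}$ indicate the high agents of $U'$. Let $R$ consist of all the noise received by agents outside $X$ and all their private randomness. List the hub states $W_{t,x}\eqdef w_x(t+1)$, for $0\le t<T$ and $x\in X$, in lexicographic order. Let $\F_{t,x}$ consist of $R$ and the states that precede $W_{t,x}$.

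Once $\F_{t,x}$ is fixed, so are the hubs' messages up to round $t$. By induction on $s\le t$, the message $m_i(s)$ of an agent $i\notin X$ is then a function of the data within distance $s$ of $i$ in $\G-X$. The balls are disjoint and $t<T$. Moreover, the noise and the randomness of $x$ in round $t$ are independent of $(b,\F_{t,x})$. We obtain the following fact.

\begin{quote}
$(\ast)$ Given $b$ and $\F_{t,x}$, the vector received by $x$ in round $t$ is Gaussian with covariance $\sigma^2I$. For $u\in U'$, let $Y_u$ be its block indexed by $\mathcal{N}_x\cap B_u$. The mean of $Y_u$ depends on $b$ only through $b_u$, and its two possible values are at distance at most $2\sqrt{r(u,x)}$. The means of the remaining coordinates do not depend on $b$.
\end{quote}

The blocks are conditionally independent, and $W_{t,x}$ has $M$ bits. So for any distribution of $b$,
\begin{equation}\label{eq:budget}
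\sum_{u\in U'}I(Y_u;W_{t,x}\mid b,\F_{t,x})\le I\big((Y_u)_{u\in U'};W_{t,x}\mid b,\F_{t,x}\big)\le M .
\end{equation}
Since $b$ is given, the left side measures memory spent on noise. We show next that a hub cannot learn about a terminal without such spending.

\medskip
\noindent\textbf{Part 3: Every protocol yields an assignment.}
Constants in this part are absolute. Let $\rho=\min\{\bar k,\lceil|U|/2\rceil\}$ and take $U'\subset U$ of size $2\rho-1$. Make $k-\rho$ of the $n-2\rho$ agents other than $U'$ and the pivot high; this is possible since $\rho\le\bar k$. Draw $b$ uniformly from the vectors with $\rho-1$ or $\rho$ ones. Writing $b_{-u}$ for $b$ without its entry $b_u$, define
\begin{equation}
f(u,x)\eqdef\sum_{t<T}I(b_u;W_{t,x}\mid b_{-u},\F_{t,x}).
\end{equation}

With probability $\rho/(2\rho-1)\ge1/2$, the vector $b_{-u}$ has exactly $\rho-1$ ones. Given any such $b_{-u}$, the bit $b_u$ is uniform, and the pivot's declaration recovers it with error probability at most $1/3$. That declaration is a function of the hub states, and $R$ is independent of $b$. The chain rule and Fano's inequality give
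\begin{equation}\label{eq:fano}
\sum_{x\in X}f(u,x)\ge\frac12\Big(\ln2-\frac13\ln3-\frac23\ln\frac32\Big)\ge\frac1{36}.
\end{equation}

By $(\ast)$, given $(b_{-u},\F_{t,x})$, the variables $b_u\to Y_u\to W_{t,x}$ form a Markov chain. In particular, $f(u,x)=0$ if $r(u,x)=0$. Otherwise we apply Lemma~\ref{lm:sdpi} with $\mu=2\sqrt{r(u,x)}/\sigma$, for which $\varepsilon^{r(u,x)}=e^{-\mu^2/8}$. The lemma allows any conditional law of $b_u$. If $\varepsilon^{r(u,x)}\ge1/n$, then $\mu^2\le8\ln n$. Using $\Phi(-s)\ge e^{-s^2/2}/(\sqrt{2\pi}(1+s))$ for $s\ge0$, we get in that case
\begin{equation}\label{eq:price}
\varepsilon^{r(u,x)}f(u,x)\le O(\ln^{3/2}n)\sum_{t<T}I(Y_u;W_{t,x}\mid b,\F_{t,x}).
\end{equation}

Put $p(u,x)=f(u,x)/\sum_{x'}f(u,x')$. This is a probability distribution on the hubs adjacent to $B_u$, and $p\le36f$ by \eqref{eq:fano}. For every hub, \eqref{eq:budget} and \eqref{eq:price} give
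\begin{equation}
\sum_{u\in U'}p(u,x)\,\varepsilon^{r(u,x)}\le1+O(TM\ln^{3/2}n),
\end{equation}
where the term $1$ accounts for the terminals with $\varepsilon^{r(u,x)}<1/n$.

Cover $U$ by $\lceil|U|/(2\rho-1)\rceil\le2n/\bar k$ sets $U'$, and give each terminal the distribution obtained from one set that contains it. Lemma~\ref{lm:round} turns these distributions into an assignment, so
\[
\lambda(X,U)=O\big((n/\bar k)\,TM\ln^{3/2}n\big).
\]
The separation was arbitrary. Therefore $\Ts\le T+\Lambda_T/M=O\big((n/\bar k)\,T\ln^{3/2}n\big)$, which is the first bound in \eqref{eq:lower}.

\medskip
\noindent\textbf{Part 4: Every protocol yields alarm thresholds.}
Split $U$ into two parts of size at most $\max\{k,n-k\}$, and let $U'$ be either part. We choose a baseline dataset as follows. If $k\le n/2$, it has $k-1$ high agents, none of them in $U'$. If $k>n/2$, it has $k$ high agents, including all of $U'$. In both cases, flipping one bit $b_u$ changes the pivot's correct declaration.

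Let $P$ be the law of $R$ and the hub states under the baseline, and let $P_u$ be their law when $b_u$ is flipped. Then $\TV(P,P_u)\ge1/3$. Define, under the baseline,
\[
\iota(u,x)\eqdef\min\Big\{1,\ \frac1T\sum_{t<T}I(Y_u;W_{t,x}\mid\F_{t,x})\Big\}.
\]
By \eqref{eq:budget}, $\sum_{u\in U'}\iota(u,x)\le M$.

By $(\ast)$, the conditional laws of $W_{t,x}$ given $\F_{t,x}$ under $P$ and $P_u$ arise by passing the two possible laws of $Y_u$ through the same channel. They have the same support, and they are equal if $r(u,x)=0$. Apply Lemma~\ref{lm:hellinger}, then Lemma~\ref{lm:roc} for each value of $\F_{t,x}$, and then Jensen's inequality over $\F_{t,x}$ and $t$:
\begin{equation}
\frac1{864}\le\sum_{t,x}\E_P\Big[H^2\big(P(W_{t,x}\mid\F_{t,x}),P_u(W_{t,x}\mid\F_{t,x})\big)\Big]\le5T\sum_{x\in X}\beta_{r(u,x)}\big(\iota(u,x)\big).
\end{equation}

Doing this for both parts defines $\iota$ on $U\times X$, and $\alpha=\iota/2$ is feasible in \eqref{eq:gamma}. Since $\beta_r(\iota/2)\ge\beta_r(\iota)/2$, we get $\gamma(X,U)\le8640\,T$. Hence $\To\le T+\Gamma_T\le8641\,T$, which completes the proof.
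\end{proof}

The same proof shows that $\Ts$ is, up to polylogarithmic factors, the optimal time for average consensus to any accuracy between $n^{-O(1)}$ and $1/(4n)$. Part 1 sums the quantized data. Parts 2 and 3 apply because an average of this accuracy reveals the number of high agents.

\section{Examples}

We now evaluate the two parameters on some networks with servers.

\begin{corollary}
Let $\sigma$ be fixed, $n\ge3$, $\Delta,\delta\ge n^{-O(1)}$ and $M\ge C\ell$. On the following networks, $T_k$ has the stated value up to a polylogarithmic factor if $\bar k=\Omega(n)$, and up to a factor $e^{O(\sqrt{\ln n})}$ for every $k$.
\begin{enumerate}
\item[(i)] Any tree with maximum degree $d$: $D+d/M$.
\item[(ii)] The complete bipartite graph with $s\le n/2$ servers and $n-s$ clients: $1+n/(sM)$.
\item[(iii)] A clique of $g$ servers and $g$ disjoint paths of $g$ clients, with server $j$ joined to the $j$-th client of every path: $1+\sqrt{g/M}$.
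\item[(iv)] One server joined to every client of a ring: $1$.
\end{enumerate}
Finally, let one server be joined to all the clients, and let the clients form disjoint cliques of a common size $r=(2\zeta\sigma^2+o(1))\ln n$, with $\zeta\ge0$ fixed. If $M\le\polylog n$, then
\begin{equation}\label{eq:windmill}
T_{\lfloor n/2\rfloor}=n^{(1-\zeta)_++o(1)}\qquad\text{and}\qquad T_1=n^{(1-2\sqrt\zeta)_+^2+o(1)} .
\end{equation}
\end{corollary}

\begin{proof}
We start with two general observations. First, suppose that $\G$ has a spanning tree of diameter $h$ and maximum degree $d$. In an $h$-separation, assign each terminal to the first hub on its tree path to another terminal. The preceding vertex lies in its ball, so a hub receives at most $d$ terminals. Hence
\begin{equation}\label{eq:tree}
\Ts\le h+d/M .
\end{equation}

Second, let $K=\exp\big(2/\sigma^2+(2/\sigma)\sqrt{2\ln n}\big)$. Under the symbol $+1$, the likelihood ratio of one signal exceeds $K$ with probability at most $1/n$, so $\beta_1(\alpha)\le K\alpha+1/n$. Suppose that all balls of a separation are adjacent to the same $s$ hubs, each through one link. For any feasible $\alpha$, the false alarm probabilities of some terminal at these hubs sum to at most $sM/|U|$. Hence
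\begin{equation}\label{eq:thin}
\lambda(X,U)\ge\frac{\varepsilon|U|}{s}\qquad\text{and}\qquad\gamma(X,U)\ge\frac{|U|}{(K+1)sM}.
\end{equation}

For (i), use \eqref{eq:tree}, and apply \eqref{eq:thin} to a vertex of degree $d$ and its neighbors.

For (ii), apply \eqref{eq:thin} to the servers and the clients. Conversely, the hubs of any separation include a whole side of the graph, and an even assignment gives $\Lambda_2\le\lceil n/s\rceil$.

For (iii), take the servers as hubs and the first client of each path as terminals. Then \eqref{eq:thin} holds with $|U|=g$ and $s\le h+1$, and minimizing over $h$ gives the lower bounds. Conversely, let $a=\lceil\sqrt{g/M}\rceil$, and cut all paths at the same places into segments of between $a$ and $2a$ clients. Attach each set of $g$ parallel segments evenly to its servers, and join the servers by a balanced binary tree. This spanning tree has diameter $O(a+\log n)$ and degree $O(g/a)$, so \eqref{eq:tree} applies.

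For (iv), let $h=\max\{2,\lceil2\sigma^2\ln n\rceil\}$. The server is a hub in every separation. A ball adjacent to a hub on the ring is assigned there, and such a hub receives at most two balls. Any other ball has $2h+1$ clients, and so has weight at most $1/n$ at the server. Thus $\Lambda_h\le2$.

For \eqref{eq:windmill}, let $g$ be the number of cliques. The server is again always a hub, and each clique contains at most one terminal. If that clique also contains a hub, the terminal can use it alone, with weight at most one and with $\alpha=1$. All other terminals have $r$ links to the server and no other adjacent hub. Taking the server as the only hub shows that there can be $g$ of them. Therefore
\[
\Ts=\Theta\big(1+g\varepsilon^r/M\big)\qquad\text{and}\qquad\To=\Theta\big(1/\beta_r(\min\{1,M/g\})\big).
\]
Now substitute $\varepsilon^r=n^{-\zeta+o(1)}$, $\Phi^{-1}(M/g)=-(1+o(1))\sqrt{2\ln n}$ and $2\sqrt r/\sigma=(2\sqrt\zeta+o(1))\sqrt{2\ln n}$.
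\end{proof}

Case (i) shows that on a star, a one-register protocol for the median can do essentially no better than polling the clients in turn. Case (iii) shows that time need not be inversely proportional to memory. Spanning trees of small diameter and degree, as in \eqref{eq:tree}, govern broadcasting when an agent can address one neighbor at a time \citep{Ra94}. They do not govern the present problem: in case (iv), every spanning tree has diameter or degree $\Omega(\sqrt n)$. At $\zeta=1/4$ in \eqref{eq:windmill}, the maximum takes $n^{o(1)}$ rounds, while the median takes $n^{3/4+o(1)}$.

\section{Conclusion}

We have determined, up to polylogarithmic factors, the optimal trade-off between time and memory for selecting central quantiles and extreme values on every noisy network. Two questions remain open. For intermediate $k$, such as $k=\sqrt n$, Theorem~\ref{thm:main} is nearly tight on the networks (i)--(iv), but its two bounds can differ polynomially on other graphs. Also, our protocols are designed for a known graph. The lower bounds apply to agents that must discover their network, but we do not know the optimal time for them.

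\section{Auxiliary Lemmas}

The first lemma adds control of path lengths to the forest argument that \citet{BHJ18} use for Gallai's problem of packing paths between terminals.

\begin{lemma}\label{lm:frame}
Let $A\subset[n]$ with $|A|\ge2$, and let $h\ge D$. Either there are at least $|A|/48$ vertex-disjoint paths of length at most $12h$, each joining two distinct agents of $A$, or there is an $h$-separation $(X,A\setminus X)$ with $|X|\le|A|/4$.
\end{lemma}

\begin{proof}
We grow a forest $F\subset\G$, initially empty, whose degrees lie in $\{1,2,3\}$ and whose leaves are exactly its vertices in $A$. Let $X$ be its set of vertices of degree $1$ or $3$.

Suppose that $\G-X$ has a path of length at most $2h$ between two distinct agents of $A$, and take a shortest one. It has no interior vertex in $A$, and its ends are not in $F$. If it avoids $F$, add it to $F$. Otherwise add its initial segment up to the first vertex of $F$, which has degree $2$. Either operation preserves the properties of $F$, adds at least one leaf, and adds at most $2h$ edges.

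When no such path remains, let $F$ have $m$ leaves. It has at most $2hm$ edges, and $|X|\le2m$. If $m\le|A|/8$, then $|X|\le|A|/4$ and $|A\setminus X|\ge2$. The balls around $A\setminus X$ are disjoint, because two intersecting balls would supply another path. This is the second alternative.

Now let $m>|A|/8$. In a component with $j\ge2$ leaves, choose $\lfloor j/2\rfloor\ge j/3$ disjoint pairs of leaves whose connecting paths have the least total length. These paths share no edge, since otherwise exchanging partners would shorten them. They share no vertex either, since that vertex would have degree at least $4$. We obtain at least $m/3$ disjoint paths of total length at most $2hm$. At most $m/6$ of them are longer than $12h$, so at least $m/6\ge|A|/48$ remain.
\end{proof}

In the next two lemmas, $\varphi_0$ and $\varphi_1$ are Gaussian densities with covariance $\sigma^2I$ whose means are at distance at most $\sigma\mu$. The variable $W$ takes finitely many values and is obtained from $Y$ through an arbitrary channel. We write $p_b$ for its law when $Y\sim\varphi_b$. Lemma~\ref{lm:sdpi} is a strong data post-processing inequality in the sense of \citet[Chapter 33]{PW25}. We need it uniformly in the prior and with the exact exponential order in $\mu$.

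\begin{lemma}\label{lm:sdpi}
Let $b\in\{0,1\}$ have any law $(\pi_0,\pi_1)$, and let $Y\sim\varphi_b$. Then
\[
I(b;W)\le\frac{2(1+\mu^2)}{\Phi(-\mu/2)}\,I(Y;W\mid b).
\]
\end{lemma}

\begin{proof}
Let $d(a,a')=a\ln(a/a')-a+a'$, which is at least $(\sqrt a-\sqrt{a'})^2$. Fix a value $w$ of positive probability, let $\psi(y)=\Pr(W=w\mid Y=y)$, and abbreviate $p_b=p_b(w)>0$. Put
\[
e_b=\int d(\psi,p_b)\,\varphi_b,\qquad S=\min_{a>0}\big[\pi_0d(p_0,a)+\pi_1d(p_1,a)\big].
\]
The minimum is attained at $a=\pi_0p_0+\pi_1p_1$. Summing $S$ over $w$ gives $I(b;W)$, and summing $\pi_0e_0+\pi_1e_1$ gives $I(Y;W\mid b)$. It suffices to compare these terms. By symmetry, assume $s=\ln(p_0/p_1)\ge0$. Taking $a=p_1$ or $a=p_0$ shows that
\begin{equation}\label{eq:S}
S\le\min\{\pi_0d(p_0,p_1),\ \pi_1d(p_1,p_0)\}.
\end{equation}

Suppose first that $s\ge2\mu^2$. The density $\nu=\psi\varphi_0/p_0$ has relative entropy $e_0/p_0$ with respect to $\varphi_0$. Jensen's inequality and the variational formula for relative entropy give
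\[
s=-\ln\E_\nu\frac{\varphi_1}{\varphi_0}\le\E_\nu\ln\frac{\varphi_0}{\varphi_1}\le\frac{e_0}{p_0}+\ln\int\frac{\varphi_0^2}{\varphi_1}\le\frac{e_0}{p_0}+\mu^2 .
\]
Hence $S\le\pi_0p_0s\le2\pi_0e_0$, which is enough.

Suppose now that $s<2\mu^2$, and let $V=(\sqrt{p_0}-\sqrt{p_1})^2$. We have
\[
1-(1+s)e^{-s}\ \le\ s-1+e^{-s}\ \le\ (2+s)(1-e^{-s/2})^2 ,
\]
because the two differences vanish at zero and have the nonnegative derivatives $1-(1+s)e^{-s}$ and $s(e^{-s/2}-e^{-s})$. Multiplied by $p_0$, this says $d(p_1,p_0)\le d(p_0,p_1)\le(2+s)V$. By \eqref{eq:S},
\[
S\le2(1+\mu^2)\min\{\pi_0,\pi_1\}\,V .
\]
On the other hand, $\int\min\{\varphi_0,\varphi_1\}\ge2\Phi(-\mu/2)$, so
\[
e_0+e_1\ge\int\min\{\varphi_0,\varphi_1\}\Big[(\sqrt\psi-\sqrt{p_0})^2+(\sqrt\psi-\sqrt{p_1})^2\Big]\ge\Phi(-\mu/2)\,V .
\]
The last two displays give the claim.
\end{proof}

The next lemma says that spending $\iota$ nats of memory on a signal is no more useful, up to a constant, than testing it with false alarm probability $\iota$.

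\begin{lemma}\label{lm:roc}
Let $\mu=2\sqrt r/\sigma$ with $r\ge1$, and let $\iota=I(Y;W)$ for $Y\sim\varphi_0$. Then
\[
H^2(p_0,p_1)\le5\,\beta_r(\min\{1,\iota\}).
\]
\end{lemma}

\begin{proof}
The claim is immediate if $\iota=0$, $\iota\ge1$ or $\varphi_0=\varphi_1$. Otherwise let $L=\varphi_1/\varphi_0$, and choose $K$ such that $\{L>K\}$ has probability $\iota$ under $\varphi_0$. Put $g=\min\{L,K\}$ and $\tau=\int(L-g)\varphi_0=1-\int g\varphi_0$. Then
\[
\tau+K\iota=\int_{\{L>K\}}\varphi_1\le\beta_r(\iota).
\]
Let $\nu_w$ be the density of $Y$ given $W=w$ when $Y\sim\varphi_0$. Consider the four vectors whose $w$-th entries are
\[
\sqrt{p_0(w)},\qquad\sqrt{p_0(w){\textstyle\int} g\varphi_0},\qquad\sqrt{p_0(w){\textstyle\int} g\nu_w},\qquad\sqrt{p_0(w){\textstyle\int} L\nu_w}=\sqrt{p_1(w)} .
\]
Since $(\sqrt a-\sqrt{a'})^2\le|a-a'|$, the first two are at Euclidean distance at most $\sqrt\tau$, and so are the last two. By the triangle inequality in $L^2$, the squared distance between the middle two is at most
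\[
\sum_wp_0(w)\int g\,(\sqrt{\varphi_0}-\sqrt{\nu_w})^2\le K\sum_wp_0(w)\int\nu_w\ln\frac{\nu_w}{\varphi_0}=K\iota .
\]
Therefore $H^2(p_0,p_1)\le(2\sqrt\tau+\sqrt{K\iota})^2\le5(\tau+K\iota)$.
\end{proof}

The last two lemmas are standard, and we include their short proofs. The first is an estimate for the Hellinger process \citep[Chapter V]{JS03}. The second is randomized rounding.

\begin{lemma}\label{lm:hellinger}
Let $P$ and $Q$ be laws of $(R,W_1,\dots,W_N)$ under which $R$ has the same distribution. Suppose that each $W_j$ takes finitely many values, and that its conditional laws $p_j$ and $q_j$ given the past have the same support. If $\TV(P,Q)\ge1/3$, then $\E_P\sum_jH^2(p_j,q_j)\ge1/864$.
\end{lemma}

\begin{proof}
Let $\eta_j=H^2(p_j,q_j)/2$, $Z=\sum_j\eta_j$ and $a=1/288$. Define a law $Q'$ that uses $q_j$ at step $j$ if $\eta_1+\dots+\eta_j\le a$, and uses $p_j$ otherwise. Set $\eta_j'=\eta_j$ in the first case and $\eta_j'=0$ in the second. Conditioning step by step shows that $\sqrt{dQ'/dP}\big/\prod_j(1-\eta_j')$ has mean one under $P$. Since $\prod_j(1-\eta_j')\ge1-a$, we get $\E_P\sqrt{dQ'/dP}\ge1-a$, and so $\TV(P,Q')\le\sqrt{2a}=1/12$.

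The laws $Q$ and $Q'$ coincide on $\{Z\le a\}$. Hence $\TV(Q,Q')\le Q'(Z>a)\le P(Z>a)+1/12$. The triangle inequality now gives $P(Z>a)\ge1/6$, and thus $\E_P[2Z]\ge a/3=1/864$.
\end{proof}

\begin{lemma}\label{lm:round}
Let $|X|\le n$, let $c(u,x)\in[0,1]$, and let $p(u,\cdot)$ be a probability distribution on $X$ for each $u\in U$. If $\sum_up(u,x)c(u,x)\le\Lambda$ for all $x$, then there is $\phi:U\to X$ with $p(u,\phi(u))>0$ for all $u$ and $\sum_{u:\phi(u)=x}c(u,x)\le2\Lambda+\ln n$ for all $x$.
\end{lemma}

\begin{proof}
Draw the $\phi(u)$ independently from $p(u,\cdot)$, and let $Z_x$ be the resulting load of $x$. Since $e^c\le1+2c$ on $[0,1]$, we have $\E\,e^{Z_x}\le e^{2\Lambda}$. Some outcome therefore satisfies $\sum_xe^{Z_x}\le ne^{2\Lambda}$.
\end{proof}

\end{document}
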